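# On Sparsifying CSP in Exponential Time: Branching Reductions Yield Nonuniform Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparsification Lemma reduces $k$-CNF-SAT to a disjunction of subexponentially many instances of linear size. We ask whether a comparable reduction exists for CSP when the arity or the domain size is unbounded. The reduction may introduce variables and may target any language.

We prove that every such *branching reduction* yields a nonuniform nondeterministic algorithm for inconsistency. Consider instances of fixed arity $r$ with $n$ variables over a domain of size $d=n^c$. A branching reduction of total cost $d^{\varepsilon n}$ to strings of length $n\,d^{\beta r}$ yields refutations in time $d^{(\varepsilon+\beta+o(1))n}$. Hence $k\times k$ Clique has no subexponential branching reduction to near-linear length, unless it has subexponential nonuniform refutations. Under the corresponding assumption, Boolean CSP of polynomial size has no such reduction to any fixed polynomial length. Both conclusions extend to randomized many-one reductions with inverse-subexponential advantage. General Turing reductions are not covered.

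## 1 Introduction

Exhaustive search decides a constraint satisfaction problem (CSP) with $n$ variables and $d$ values in roughly $d^n$ steps. Kanj and Szeider [17] studied when $d^{o(n)}$ steps suffice. They showed, by branching, that Boolean CSP with linearly many tuples behaves like $k$-CNF-SAT. Two other restrictions appeared to be harder: Boolean CSP of unbounded arity, and binary CSP over unbounded domains. They asked for better evidence of this difference.

In 2026, two preprints refuted the Exponential Time Hypothesis (ETH) [1, 21]; see also [12]. A subexponential reduction from CSP to $k$-CNF-SAT with linearly many variables would now amount to a subexponential algorithm. A broader form of the question remains. Can CSP be reduced to *short* instances, say of $n^{1.01}$ or $n^{10}$ bits, even ones that we cannot solve?

This matters for the hypotheses proposed in place of the ETH. Szeider has suggested assuming that $k\times k$ Clique, which is binary CSP with $n=d=k$, has no $k^{o(k)}$ algorithm (see [20]). Another candidate is the Satisfiability Hypothesis, that CNF-SAT on $L$-bit inputs needs time $2^{L^{1-o(1)}}$ [19]. A sparsification lemma with near-linear output would derive the second hypothesis from the first. It would play the role that the lemma of Impagliazzo, Paturi and Zane [15] played for the ETH.

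**Results.** We show that a reduction to short instances can be turned into a way of certifying inconsistency. A *refutation* below is an accepting run of a nonuniform nondeterministic algorithm for inconsistency. A *branching reduction* produces a list of strings, one of which is a yes-instance of the target language exactly when the input is consistent. Our main theorem is unconditional:

1. For CSP of fixed arity $r$ and domain size $d=n^c$, a branching reduction of cost $d^{\varepsilon n}$ and output length $n\,d^{\beta r}$ yields refutations in time $d^{(\varepsilon+\beta+o(1))n}$.

Splitting the domains achieves $\varepsilon=1-\beta+1/c$. So wherever refutations need nearly exhaustive time and $c$ is large, this simple reduction is nearly optimal. For the two restrictions singled out in [17] we obtain:

2. If Boolean CSP of some polynomial size has no subexponential refutations, then the size bounds $n^c$ form an infinite hierarchy under subexponential branching reductions. No fixed polynomial output length serves all $c$.
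3. If $k\times k$ Clique has no subexponential refutations, then it has no subexponential branching reduction to length $k^{1+\gamma}$, for some $\gamma>0$. Under the same assumption, binary CSP over polynomial domains has none to any fixed polynomial length.

The obstruction is not confined to disjunctions:

4. Result 2 and the first part of Result 3 also hold for subexponential-time randomized many-one reductions that are correct with probability $\frac12+d^{-o(n)}$. This includes conjunctive and majority reductions.

Some hardness assumption is necessary, because a subexponential algorithm is itself a reduction to one bit. Ours are stronger than the corresponding deterministic assumptions.

## 2 Preliminaries

### 2.1 Constraint satisfaction

An instance $I$ has $n$ variables over the domain $[d]$, where $d\ge2$. Each constraint consists of a scope and a list of allowed tuples. The *size* of $I$ is the sum, over its constraints, of the arity times the number of tuples. The instance is *consistent* if it has a solution. Logarithms are binary.

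In a *class* $\mathcal P$ of instances, $d$ is a function of $n$, and every instance has an encoding of at most $s=s(n)=d^{o(n)}$ bits. We use three families of classes:

- $\mathrm{BCSP}_c$: Boolean CSP of size at most $n^c$.
- $\mathrm{CSP}_{r,c}$, for positive integers $r,c$: arity at most $r$, domain size $n^c$, and at most one constraint on each set of variables. Thus $\mathrm{CSP}_{2,1}$ is $k\times k$ Clique.
- $\mathrm{CNF}_c$: CNF formulas of width at most $\lceil c\log n\rceil$, without repeated clauses.

Given a *block size* $r$, split the variables into $b=\lceil n/r\rceil$ blocks of at most $r$ variables each. Let $X_i$ be the set of assignments to block $i$, and put $N=d^r$, so that $|X_i|\le N$.

A *box* is a tuple $B=(B_1,\dots,B_b)$ of *sides* $B_i\subseteq X_i$. Its *points* are the assignments in $B_1\times\dots\times B_b$. Boxes are intersected side by side.

The instance $I\wedge B$ is obtained by imposing the relation $B_i$ on block $i$, for every $i$, and merging constraints on the same variables. This adds at most $nN$ to the size. For a formula, we instead add one clause for each excluded assignment to a block.

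### 2.2 Reductions and refutations

We work with random-access machines. A *branching reduction* with parameters $(Q,T,\ell)$ consists of an arbitrary language $L$ and an algorithm $R$. Given an instance $J$ and an index $j\in[Q]$, the algorithm reads both and outputs, in time $T$, a string $R(J,j)$ of at most $\ell$ bits. We require

$$J\text{ is consistent}\iff R(J,j)\in L\text{ for some }j\in[Q].$$

The *cost* of the reduction is $QT$ and its *length* is $\ell$. An algorithm that prints the whole list in time $t$ has cost $t^{2+o(1)}$ in this sense. The Sparsification Lemma is a branching reduction, as are the width and tuple reductions in [17].

A class has *subexponential branching reductions to length $n^a$* if, for every $\varepsilon>0$, it has one of cost $O(d^{\varepsilon n})$ and length $n^{a+o(1)}$.

A *refutation algorithm* for $\mathcal P$ is a nondeterministic algorithm that has an accepting run on $I\in\mathcal P$ exactly when $I$ is inconsistent. It receives advice depending only on $n$, whose length counts towards the running time. The *refutation exponent* $\rho(\mathcal P)$ is the infimum of all $\rho$ for which time $O(d^{\rho n})$ is achievable. Exhaustive search gives $\rho(\mathcal P)\le1$. We say that $\mathcal P$ has *subexponential refutations* if $\rho(\mathcal P)=0$.

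Our separations use the following assumptions, modeled on the nonuniform nondeterministic hypotheses of Carmosino et al. [6].

> **Hypothesis A.** $\rho(\mathrm{BCSP}_c)>0$ for some constant $c$.
>
> **Hypothesis B.** $\rho(\mathrm{CSP}_{2,1})>0$.

We end the section with the closest earlier work. Santhanam and Srinivasan [23] proved unconditional limits on sparsification, including a size hierarchy. Their disjunctions must compute the same Boolean function as the input, whereas ours need only preserve consistency.

Kernelization lower bounds [7, 8, 11] allow arbitrary targets. They pack many instances into one input and require the total output to be shorter than that input. The extension in [9] permits a sublinear number of queries. Here the input has polynomial length and the reduction may produce exponentially many queries.

Kulikov and Mihajlin [18] handle adaptive reductions by tabulating all queries, which gives exponential savings for queries of $O(n)$ bits. Belova et al. [2] show that certain exponential-time reductions would imply circuit lower bounds. In the positive direction, Wu and Xu [26] reduce the density of formulas with typical supports by exponential-time branching.

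## 3 From branching reductions to refutations

In this section we prove the main theorem. Suppose that $I$ has at most one solution, and run the reduction on $I\wedge B$ for various boxes $B$. If several boxes produce the same string $q$ and $q\in L$, then the solution lies in all of them. A short string is typically produced by so many boxes that their intersection is small. We can search that intersection without ever learning whether $q\in L$.

Collisions among queries were used to locate a unique witness by Cai, Naik and Sivakumar [3], for reductions to sparse sets. The counting step is in the spirit of Fortnow and Santhanam [11]. The first lemma is a version of Valiant–Vazirani isolation [25]; related versions with low-arity constraints appear in [4, 24].

**Lemma 1.** *Let $\lambda=\lceil\log N\rceil+1$. For every $n$ there is a list $\mathcal A$ of $(8\lambda)^b(s+2)$ boxes such that every consistent $n$-variable instance in $\mathcal P$ has exactly one solution in some $A\in\mathcal A$.*

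*Proof.* Choose the sides of a random box $A$ independently, as follows. Pick $g_i\in[\lambda]$ uniformly, and put each element of $X_i$ into $A_i$ independently with probability $2^{-g_i}$.

Let $Y\subseteq X_i$ have size $y\ge1$. With probability $1/\lambda$ we have $g_i=\lceil\log y\rceil+1$. Then $p=2^{-g_i}$ satisfies $1/4<yp\le1/2$, and $A_i$ contains exactly one element of $Y$ with probability

$$yp(1-p)^{y-1}\ge yp(1-yp)\ge1/8.$$

Fix a consistent instance. Let $E_i$ be the event that the solutions whose first $i$ blocks lie in $A_1\times\dots\times A_i$ form a nonempty set and all agree on those blocks. The event $E_0$ always holds. Given sides $A_1,\dots,A_{i-1}$ satisfying $E_{i-1}$, take $Y$ to be the set of values of the surviving solutions on block $i$. This shows $\Pr[E_i\mid E_{i-1}]\ge1/(8\lambda)$. Hence $A$ contains exactly one solution with probability at least $(8\lambda)^{-b}$.

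A list of $(8\lambda)^b(s+2)$ independent boxes therefore fails on this instance with probability at most $e^{-s-2}$. There are fewer than $2^{s+1}$ instances, so some list works for all of them. ∎

A *bisection* is a choice of subsets $S_i\subseteq X_i$ for $i\in[b]$. Its *cells* are the $2^b$ boxes whose $i$th side is $S_i$ or $X_i\setminus S_i$. Every assignment lies in exactly one cell.

Suppose that each box $B$ is associated with a set $\Phi(B)$ of strings. The *core* of a string $q$ occurring in one of these sets is the intersection of all boxes $B$ with $q\in\Phi(B)$.

**Lemma 2.** *If all the strings have length at most $\ell$, then there is a bisection such that, for every cell $B$ and every $q\in\Phi(B)$, the core of $q$ has at most*

$$U=\bigl(2+\lceil\ell/b\rceil\bigr)^b$$

*points.*

*Proof.* Call $q$ *large* if its core $C$ satisfies $\sum_i|C_i|\ge\ell+b+2$.

Let $B$ be a uniformly random box. If $q\in\Phi(B)$, then $C_i\subseteq B_i$ for every $i$. For a fixed large $q$, this has probability at most $2^{-\ell-b-2}$. There are fewer than $2^{\ell+1}$ strings, so $\Phi(B)$ contains a large string with probability less than $2^{-b-1}$.

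Each cell of a uniformly random bisection is a uniformly random box. By a union bound, some bisection has no cell associated with a large string. For this bisection, every core in question satisfies $\sum_i|C_i|\le\ell+b+1$. The inequality of arithmetic and geometric means gives $\prod_i|C_i|\le U$. ∎

The lemma places no bound on $|\Phi(B)|$. This is why exponentially many queries can be handled.

**Theorem 1.** *Let $\mathcal P$ be a class, let $\varepsilon,\beta\ge0$, and let the block size satisfy $r=o(n)$ and $N=d^r\to\infty$. Suppose that the instances $I\wedge B$, for $I\in\mathcal P$ and all boxes $B$, have a branching reduction of cost $d^{(\varepsilon+o(1))n}$ and length $nN^{\beta+o(1)}$. Then*

$$\rho(\mathcal P)\le\varepsilon+\beta.$$

*Proof.* Let $(R,L)$ be the reduction and $(Q,T,\ell)$ its parameters. The advice consists of the numerical parameters and the list $\mathcal A$ from Lemma 1. For an input $I$ and $A\in\mathcal A$, write

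$$q_A(B,j)=R\bigl(I\wedge(A\cap B),\,j\bigr).$$

For each $A\in\mathcal A$, the algorithm guesses a bisection. For each cell $B$ of that bisection and each $j\in[Q]$, it then performs four steps.

1. Guess at most $bN$ pairs $(B',j')$, each consisting of a box and an index in $[Q]$.
2. Reject unless $q_A(B',j')=q_A(B,j)$ for every guessed pair.
3. Let $C$ be the intersection of $B$ with all the guessed boxes. Reject if $C$ has more than $U$ points.
4. Reject if some point of $C$ satisfies $I$.

The algorithm accepts if no step rejects.

Suppose that $I$ is inconsistent. For each $A$, apply Lemma 2 to $\Phi(B)=\{q_A(B,j):j\in[Q]\}$ and guess the resulting bisection. Consider a cell $B$ and a string $q=q_A(B,j)$. For every $i$ and every $v\in X_i$ outside the $i$th side of the core of $q$, some box $B'$ produces $q$ and has $v\notin B'_i$. Guessing one such box for each pair $(i,v)$ makes $C$ equal to the core. Steps 2 and 3 then pass. Step 4 passes because $I$ has no solution.

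Suppose that $I$ is consistent, and consider any run. Some $A\in\mathcal A$ contains exactly one solution $x$. Let $B$ be the cell containing $x$ in the bisection guessed for $A$. Then $I\wedge(A\cap B)$ is consistent, so $q_A(B,j)\in L$ for some $j$.

If Step 2 passes for this triple $(A,B,j)$, every guessed pair satisfies $q_A(B',j')\in L$. Hence $I\wedge(A\cap B')$ is consistent. Since $x$ is the only solution in $A$, it lies in $B'$. Thus $x\in C$, and the run rejects in Step 3 or Step 4.

The running time, including the advice, is at most

$$(16\lambda)^b\cdot Q\cdot(T+U)\cdot(snN)^{O(1)}.$$

We have $N^b\le d^{n+r}=d^{(1+o(1))n}$. Since $N\to\infty$, both $16\lambda$ and $r\le\log N$ are $N^{o(1)}$. Therefore $(16\lambda)^b=d^{o(n)}$. Also $\ell/b\le rN^{\beta+o(1)}$, so $U\le d^{(\beta+o(1))n}$. Finally, $snN=d^{o(n)}$. The total is $d^{(\varepsilon+\beta+o(1))n}$. ∎

Nonuniformity is needed only for isolation. If the parameters are efficiently computable, the same proof gives a uniform algorithm on instances promised to have at most one solution.

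## 4 Instance size, domain size and arity

We now apply Theorem 1 to the parameters studied in [17], beginning with the size of Boolean instances.

**Theorem 2.** *Let $1\le c_0<c$ and $a\ge1$. If $\mathrm{BCSP}_c$ has subexponential branching reductions to length $n^a$, then*

$$\rho(\mathrm{BCSP}_{c_0})\le\frac{a-1}{c-1}.$$

*Under Hypothesis A, for every $a$ there is therefore a $c$ for which no such reductions exist.*

*Proof.* Take $r=\lfloor(c-1)\log n\rfloor-1$. Then $N=\Theta(n^{c-1})$ and $nN\le n^c/2$. For large $n$, every $I\wedge B$ with $I\in\mathrm{BCSP}_{c_0}$ belongs to $\mathrm{BCSP}_c$. Moreover, $n^{a+o(1)}=nN^{\beta+o(1)}$ for $\beta=(a-1)/(c-1)$. Apply Theorem 1 and let $\varepsilon$ tend to zero.

For the last statement, fix $c_0$ with positive refutation exponent and take $c$ large. ∎

An instance of $\mathrm{BCSP}_a$ with $O(n)$ variables can be written with $n^{a+o(1)}$ bits. Under Hypothesis A, there are thus constants $c_1<c_2<\cdots$ such that $\mathrm{BCSP}_{c_{i+1}}$ has no subexponential branching reductions to $\mathrm{BCSP}_{c_i}$ with linearly many variables. This is the hierarchy of Result 2.

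**Theorem 3.** *Let $a\ge1$.*

*(i) If $k\times k$ Clique has subexponential branching reductions to length $k^a$, then $\rho(\mathrm{CSP}_{2,1})\le(a-1)/2$.*

*(ii) If $c\ge2$ and $\mathrm{CSP}_{2,c}$ has subexponential branching reductions to length $n^a$, then $\rho(\mathrm{CSP}_{2,1})\le(a-1)/(2c-2)$.*

*Under Hypothesis B, the premise of (i) fails for some $a>1$, and for every $a$ the premise of (ii) fails for all large $c$.*

*Proof.* With block size two, $\mathrm{CSP}_{2,c}$ is closed under restriction to boxes, and $N=n^{2c}$. Theorem 1 gives $\rho(\mathrm{CSP}_{2,c})\le(a-1)/(2c)$. For $c=1$, this is (i).

For (ii), take an instance of $k\times k$ Clique and merge its variables in groups of at most $c-1$. The result is a binary instance with $n=\lceil k/(c-1)\rceil$ variables and at most $k^{c-1}$ values per variable. For large $k$ we have $k^{c-1}\le n^c$. We pad the domain to size $n^c$ and exclude the new values by unary constraints. Since $(n^c)^n=k^{(c/(c-1)+o(1))k}$,

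$$\rho(\mathrm{CSP}_{2,1})\le\frac{c}{c-1}\,\rho(\mathrm{CSP}_{2,c})\le\frac{a-1}{2c-2}.\qquad∎$$

For a fixed branching exponent, the Sparsification Lemma leaves $k^{O(k)}n$ clauses at width $k$ [5]. At logarithmic width, an exponential dependence on $k$ is unavoidable for branching reductions unless subexponential refutations exist.

**Proposition 1.** *Let $c>0$ and $k=\lceil c\log n\rceil$. If $\mathrm{CNF}_c$ has a branching reduction of cost $O(2^{\varepsilon n})$ and length $n2^{\beta k}$, where $\varepsilon,\beta\ge0$, then $\varepsilon+\beta\ge\rho(\mathrm{CNF}_c)$.*

*Proof.* With block size $k$, the class is closed under restriction to boxes. Apply Theorem 1. ∎

The refutation time in Theorem 1 is linear in the cost of the reduction. The theorem therefore remains informative for reductions that take exponential time.

**Theorem 4.** *Fix positive integers $r,c$ and a number $\beta\in[1/c,1]$. Let $\varepsilon^*$ be the infimum of all $\varepsilon$ such that $\mathrm{CSP}_{r,c}$ has a branching reduction of cost $O(d^{\varepsilon n})$ and length $n\,d^{\beta r}$. Then*

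$$\rho(\mathrm{CSP}_{r,c})-\beta\;\le\;\varepsilon^*\;\le\;1-\beta+\frac1c.$$

*Proof.* The lower bound is Theorem 1 with block size $r$.

For the upper bound, put $d'=\lceil d^{\beta-1/c}\rceil$ and partition the domain into $\lceil d/d'\rceil$ parts of size at most $d'$. Branch on the part used by each variable. This gives $d^{(1-\beta+1/c+o(1))n}$ branches.

In each branch, output one bit table for each set of $r$ variables, recording which assignments from the chosen parts satisfy the constraints within that set. This takes polynomial time. Since $n=d^{1/c}$, the output length is at most

$$n^r(d')^r+O(\log n)\le2^rd^{\beta r}+O(\log n),$$

which is below $n\,d^{\beta r}$ for large $n$. ∎

The two bounds differ by $1-\rho(\mathrm{CSP}_{r,c})+1/c$, independently of $\beta$.

## 5 Reductions with small advantage

In this section we allow errors in both directions. A *$(T,\ell,\eta)$-compression* consists of an arbitrary language $L$ and a randomized algorithm $R$ that runs in time $T$ and outputs at most $\ell$ bits. The probability that $R(J)\in L$ must be at least $\frac12+\eta$ when $J$ is consistent, and at most $\frac12-\eta$ otherwise.

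Many nonadaptive reductions give compressions. Suppose that a reduction computes its queries together with an integer polynomial in their $\pm1$ answers, whose value is positive on consistent inputs and negative on inconsistent ones. Let the polynomial have degree $e$, and let the absolute values of its coefficients sum to at most $w$.

Sample a monomial with probability proportional to the absolute value of its coefficient, and output its sign and its queries. The product of the sign and the answers predicts consistency with advantage at least $1/(2w)$. The output is longer than one query by a factor $O(e)$. Disjunctions, conjunctions and majorities of $Q$ queries have $e=1$ and $w=O(Q)$.

Collisions no longer constrain the solution, so we use statistical distance, following Drucker [8]. We need two published results.

**Hypercontractivity** (see [16]). If $F:\{0,1\}^m\to\{0,1\}$ has mean $\alpha$ and $0<\theta\le1$, then

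$$\sum_{Z\subseteq[m]}\theta^{|Z|}\widehat F(Z)^2\le\alpha^{2/(1+\theta)}.$$

**Certifying closeness** [10, 22]. There is a polynomial-time nondeterministic algorithm, with polynomial advice, that takes two sampling circuits as input. It has an accepting run if their output distributions are at statistical distance at most $1/3$, and none if the distance is at least $2/3$. Indeed, this promise problem lies in $\mathrm{AM}\cap\mathrm{coAM}$, and $\mathrm{AM}\subseteq\mathrm{NP/poly}$.

Fix $i\in[b]$, and let $S=(S_1,\dots,S_i)$ be a tuple of uniformly random functions $S_j:X_j\to\{0,1\}$. For $y\in X_1\times\dots\times X_i$, put

$$\chi_y(S)=S_1(y_1)\oplus\dots\oplus S_i(y_i).$$

A short message about $S$ can be correlated with only a few of these parities. The proof is the Fourier argument of Gavinsky et al. [13].

**Lemma 3.** *Let $f$ be a randomized map from tuples $S$ to strings of at most $\ell$ bits. Let $\delta_y$ be the statistical distance between the distributions of $f(S)$ conditioned on $\chi_y(S)=0$ and on $\chi_y(S)=1$. With $h=\ell+1+\lceil b\log N\rceil$,*

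$$\sum_y\delta_y^2\le W:=1+(4h/b)^b.$$

*Proof.* By convexity we may fix the random bits of $f$. For each output $q$, let $F_q$ be the indicator of $f^{-1}(q)$ and $\alpha_q$ its mean. View $S$ as a bit string, and identify $y$ with the set of $i$ positions read by $\chi_y$. Then $\delta_y=\sum_q|\widehat F_q(y)|$. As $\sum_q\alpha_q=1$, the Cauchy–Schwarz inequality gives

$$\sum_y\delta_y^2\le\sum_q\alpha_q\sum_y\bigl(\widehat F_q(y)/\alpha_q\bigr)^2.$$

The strings with $\alpha_q<2^{-h}$ have total mass at most $2^{\ell+1-h}\le N^{-b}$. Their inner sums are at most $N^b$, so together they contribute at most $1$.

For every other string, apply hypercontractivity with $\theta=i/h\le1$. The inner sum is at most

$$\theta^{-i}\alpha_q^{-2\theta/(1+\theta)}\le\theta^{-i}2^{2\theta h}=(4h/i)^i.$$

The function $t\mapsto(4h/t)^t$ is increasing for $t\le h$, and $i\le b\le h$. The lemma follows. ∎

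**Theorem 5.** *There is an absolute constant $\kappa$ such that the following hold for all $\varepsilon>0$ and $a\ge1$.*

*(i) If $1\le c_0<c$ and $\mathrm{BCSP}_c$ has a compression with $T/\eta=O(2^{\varepsilon n})$ and $\ell=n^{a+o(1)}$, then*

$$\rho(\mathrm{BCSP}_{c_0})\le\kappa\varepsilon+\frac{a-1}{c-1}.$$

*(ii) If $k\times k$ Clique has a compression with $T/\eta=O(k^{\varepsilon k})$ and $\ell=k^{a+o(1)}$, then*

$$\rho(\mathrm{CSP}_{2,1})\le\kappa\varepsilon+a-1.$$

*Proof.* Given an instance $I$, a box $A$ and a tuple $S=(S_1,\dots,S_i)$, we build an instance $I[A,S]$. It will be consistent exactly when $I$ has a solution $x\in A$ whose first $i$ blocks form a tuple $y$ with $\chi_y(S)=0$. Start from $I\wedge A$, add bits $z_1,\dots,z_i$, and require

$$z_1=S_1(x_1),\qquad z_j=z_{j-1}\oplus S_j(x_j)\quad(2\le j\le i),\qquad z_i=0,$$

where $x_j$ is the assignment to block $j$.

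For (i), take $r=\lfloor(c-1)\log n\rfloor-5$ and let the $z_j$ be new variables. There are $(1+o(1))n$ variables in all. The size is at most $n^{c_0}+14nN\le n^c$ for large $n$, so $I[A,S]\in\mathrm{BCSP}_c$. Put $\beta=(a-1)/(c-1)$.

For (ii), take $r=1$ and store $(x_j,z_j)$ in one variable with $2k$ values. All constraints remain unary or binary. Adding $k$ unconstrained variables gives an instance of $2k\times2k$ Clique. Put $\beta=a-1$.

In both cases, let $T,\ell,\eta$ be parameters valid for all the instances $I[A,S]$. Then $\ell=nN^{\beta+o(1)}$, and so $W\le d^{(\beta+o(1))n}$. For fixed $I$, $A$ and $i$, define $\delta_y$ as in Lemma 3 with $f(S)=R(I[A,S])$.

We next describe a test for a prefix $y$. Each of its two conditional distributions can be sampled exactly, by drawing $S$ uniformly and overwriting the bit $S_i(y_i)$. Take $t=\lceil\eta^{-2}\rceil\le2\eta^{-2}$ independent samples from each.

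- If $\delta_y\le\eta^2/6$, the two product distributions are at distance at most $t\delta_y\le1/3$.
- If $\delta_y\ge2\eta$, Hoeffding's inequality puts them at distance at least $1-2e^{-t\delta_y^2/2}\ge1-2e^{-2}>2/3$.

Certifying closeness of the products thus gives a nondeterministic test that $y$ can pass in the first case and cannot pass in the second. Its time and advice are $(snNT/\eta)^{O(1)}$.

The refutation algorithm extends prefixes block by block, as in the search for large Fourier coefficients [14]. For each box $A$ in the list of Lemma 1, let $H_0$ contain only the empty prefix. For $i=1,\dots,b$, consider every $y\in H_{i-1}\times X_i$. The algorithm must either make $y$ pass the test or put $y$ into $H_i$. It rejects if $|H_i|>36W/\eta^4$, or if some member of $H_b$ satisfies $I$. It accepts if it gets through every $A$.

Suppose that $I$ is inconsistent. The algorithm can discard all prefixes with $\delta_y\le\eta^2/6$. By Lemma 3, at most $36W/\eta^4$ prefixes remain at each level, so an accepting run exists.

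Suppose that $I$ is consistent. Some $A$ contains exactly one solution $x$. For each nonempty prefix $y$ of $x$, the instance $I[A,S]$ is consistent exactly when $\chi_y(S)=0$. Membership in $L$ then distinguishes the two conditional distributions, so $\delta_y\ge2\eta$. No prefix of $x$ can be discarded. Every run therefore exceeds a list bound or finds $x$ in $H_b$, and rejects.

The total time is at most

$$(8\lambda)^b\,W\,(snNT/\eta)^{O(1)}\le d^{(\beta+O(\varepsilon)+o(1))n},$$

where the constant in $O(\varepsilon)$ is absolute. ∎

Letting $\varepsilon$ tend to zero gives Result 4.

## 6 Conclusion

We have shown that branching reductions from CSP to short instances yield nonuniform refutations, regardless of the target language. The table lists the consequences of a subexponential branching reduction.

| Instances | Output length | Consequence | Result |
|---|---|---|---|
| Boolean CSP of size $n^c$ | $n^a$ | $\rho(\mathrm{BCSP}_{c_0})\le\frac{a-1}{c-1}$ for $c_0<c$ | Theorem 2 |
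| $k\times k$ Clique | $k^a$ | $\rho(\mathrm{CSP}_{2,1})\le\frac{a-1}{2}$ | Theorem 3 |
| CNF of width $k=\lceil c\log n\rceil$ | $n2^{\beta k}$ | $\rho(\mathrm{CNF}_c)\le\beta$ | Proposition 1 |
| Arity $r$, domain size $d=n^c$ | $n\,d^{\beta r}$ | $\rho(\mathrm{CSP}_{r,c})\le\beta$ | Theorem 1 |

Under Hypotheses A and B, the two restrictions that Kanj and Szeider suspected to be harder than $k$-CNF-SAT have no subexponential branching reductions to any fixed polynomial length.

Two limitations remain. We have not obtained the separations from deterministic hardness assumptions. Our arguments also do not cover adaptive Turing reductions, or reductions that combine counts by interpolation. The latter deserve attention, since algebraic cancellation is what refuted the ETH.

## References

1. Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, 2026.
2. T. Belova, A. Golovnev, A. Kulikov, I. Mihajlin, D. Sharipov. Polynomial formulations as a barrier for reduction-based hardness proofs. SODA 2023.
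3. J.-Y. Cai, A. Naik, D. Sivakumar. On the existence of hard sparse sets under weak reductions. STACS 1996.
4. C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS*, 2008.
5. C. Calabro, R. Impagliazzo, R. Paturi. A duality between clause width and clause density for SAT. CCC 2006.
6. M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. ITCS 2016.
7. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *JACM*, 2014.
8. A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 2015.
9. T. Fluschnik, K. Heeger, D. Hermelin. Polynomial Turing kernels for Clique with an optimal number of queries. arXiv:2110.03279.
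10. L. Fortnow. The complexity of perfect zero-knowledge. STOC 1987.
11. L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *JCSS*, 2011.
12. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
13. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 2008.
14. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
16. J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS 1988.
17. I. Kanj, S. Szeider. On the subexponential time complexity of CSP. arXiv:1304.1996.
18. A. Kulikov, I. Mihajlin. If Edge Coloring is hard under SETH, then SETH is false. SOSA 2024.
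19. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
20. H. Molter. Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080.
21. OpenAI. The Exponential Time Hypothesis is false. Preprint, 2026.
22. A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.
23. R. Santhanam, S. Srinivasan. On the limits of sparsification. ICALP 2012.
24. P. Traxler. The time complexity of constraint satisfaction. IWPEC 2008.
25. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
26. J. Wu, K. Xu. A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461.
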